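# One Unsampled Logit Forces Softmax Estimators To Be Biased

Claude

*Autonomous unpublished manuscript*

## Abstract

When a model has many classes, its softmax output is often estimated from a sample of the logits. Lin, Liu, and Lin proved that every such estimator is biased. Their proof symmetrizes the estimator, solves a binomial recurrence by strong induction, and bounds the solution. We give a one-paragraph proof of the same theorem that uses no lemma. We add up the estimates, with signs, over the vertices of a cube of inputs. An unsampled logit makes the terms cancel in pairs, whereas the same sum for softmax tends to one as the cube grows. The argument covers non-uniform sampling without change. It also removes the differentiability assumption from the corresponding result for log-softmax.

## 1 Introduction

Classifiers, language models, and retrieval systems commonly turn logits into probabilities by

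$$\operatorname{Softmax}(\hat y^+,\hat y_1^-,\ldots,\hat y_n^-)=\frac{e^{\hat y^+}}{e^{\hat y^+}+\sum_{i=1}^n e^{\hat y_i^-}}. \tag{1}$$

Here $\hat y^+$ belongs to the target class and $\hat y_1^-,\ldots,\hat y_n^-$ belong to the $n$ negative classes. Evaluating (1) requires every logit, and so does evaluating the gradient of the cross-entropy loss. For large $n$, one would rather read $k<n$ negative logits and return an estimate that is correct on average.

Lin, Liu, and Lin [1] showed that no function of the sampled logits achieves this. They change variables, symmetrize a hypothetical unbiased estimator, and count samples to obtain a triangular system of equations for its values. They solve the system by strong induction, using a recursively defined array of coefficients. A bound on these coefficients then yields a contradiction. Non-uniform sampling takes a second argument, which averages over permutations.

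The proof in this paper needs none of these steps, because it never solves for the estimator. It uses two observations:

1. Changing an unsampled logit does not change the estimate.
2. Softmax tends to one when the target logit is far above all the others, and to zero when it is far below any one of them.

Section 2 reviews earlier work and the origins of the ideas used. Section 3 states the results, Section 4 proves the main theorem, and Section 5 concludes. The complete proof is Section 4.3, which can be read alone. The appendices contain consequences of it. Table 1 lists the notation.

**Table 1: Notation**

| Notation | Description |
|---|---|
| $n$, $k$ | Numbers of negative classes and of sampled negative classes, with $k<n$ |
| $\hat y^+$, $\hat y_i^-$ | Target logit and $i$th negative logit |
| $[n]$ | The set $\{1,\ldots,n\}$ |
| $(i_1,\ldots,i_k)$ | Sampled indices |
| $s:\mathbb R^{k+1}\to\mathbb R$ | Estimator |
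| $\boldsymbol x\in\{-1,1\}^n$ | Vector of signs |

## 2 Related Works

Three lines of work are relevant.

- **Bias of sampled estimators for softmax.** Bengio and Senécal [2], Blanc and Rendle [3], and Rawat et al. [4] study the sampled softmax and reduce its bias through the choice of sampling distribution. The theorem for arbitrary estimators is due to [1], whose proof is the only published one we know. We keep two of its ideas: the negative logits take only two values, and one value is made large.

- **Degree and parity arguments.** Obstructing unbiased estimation by a notion of degree goes back at least to Halmos [5]. The cancellation we use is standard in the study of Boolean functions as polynomials [6, 7]: a function that ignores a variable is uncorrelated with parity, while the AND function is correlated with it. Naor and Shamir [8] exploit the same fact in their $n$-out-of-$n$ visual secret sharing scheme. We claim no novelty for this cancellation.

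  A routine application of it to softmax still leaves an $n$th finite difference to be shown nonzero. For example, target logit $0$ and negative logits in $\{0,\log 2\}$ lead to the identity
  $$\sum_{m=0}^n\binom nm\frac{(-1)^m}{n+1+m}=\frac{(n!)^2}{(2n+1)!},$$
  which needs its own proof, by induction, partial fractions, or an integral. Our choice of inputs removes this step too. In the limit, softmax becomes the AND function, and the sum has a single nonzero term.

- **Exact sampling with a random number of reads.** Zhang [9] studies exact sampling when each weight lies in a known interval. An exact draw gives an unbiased estimate of softmax, at the price of a random number of reads. That paper also states that, on any nondegenerate box of weights, every exact sampler reads all the weights with positive probability on some input. We have not seen the argument for this statement [9, Section 6.4], which may use the same classical cancellation. Its setting is a fixed bounded box, where our limit is unavailable.

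Our contribution is to combine the large logits of [1] with the parity cancellation so that nothing remains to be calculated. No result from the works above is assumed in the proofs.

## 3 Problem Definition and Main Result

Fix integers $0\le k<n$. An estimator is any function $s:\mathbb R^{k+1}\to\mathbb R$. It need not be symmetric, bounded, continuous, or measurable. Given random indices $(i_1,\ldots,i_k)\in[n]^k$, we call $s$ *unbiased* if

$$\mathbb E\left[s(\hat y^+,\hat y_{i_1}^-,\ldots,\hat y_{i_k}^-)\right]=\operatorname{Softmax}(\hat y^+,\hat y_1^-,\ldots,\hat y_n^-) \tag{2}$$

for all real logits. The expectation is over the indices, so it is a finite weighted sum. The following statements are those of [1], with the same numbering.

**Theorem 3.1.** *Let $k<n$, and draw $(i_1,\ldots,i_k)$ uniformly without replacement from $[n]$. For every $s:\mathbb R^{k+1}\to\mathbb R$, there are logits $\hat y^+,\hat y_1^-,\ldots,\hat y_n^-\in\mathbb R$ at which (2) fails.*

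Uniformity can be replaced by the requirement that the sampling distribution be fixed in advance.

**Assumption 3.2.** The distribution of $(i_1,\ldots,i_k)$ does not depend on the values of the logits.

**Corollary 3.3.** *If $k<n$ and Assumption 3.2 holds, then no estimator is unbiased.*

Appendix A checks that the proof of Theorem 3.1 already gives Corollary 3.3. Appendix B treats log-softmax. Appendix C shows that the proof gives a lower bound of $2^{-n}$ on the worst-case bias, and that this bound is optimal for $k=n-1$.

## 4 Main Proof

We describe the inputs, illustrate the argument with two negative classes, and then give the proof.

### 4.1 Preliminaries

We only use inputs whose target logit is $0$ and whose negative logits are $\pm t$, where $t>0$. A sign vector $\boldsymbol x\in\{-1,1\}^n$ specifies such an input by $\hat y_i^-=-tx_i$. Thus $x_i=1$ means that the target beats class $i$.

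### 4.2 Sketch of Proof for Theorem 3.1

Take $n=2$ and $k=1$. The expected estimate is then a function of $\hat y_1^-$ plus a function of $\hat y_2^-$. Unbiasedness would therefore force

$$\operatorname{Softmax}(0,-t,-t)-\operatorname{Softmax}(0,-t,t)-\operatorname{Softmax}(0,t,-t)+\operatorname{Softmax}(0,t,t)=0.$$

As $t\to\infty$, the first term tends to $1$ and the other three tend to $0$. The general proof replaces this square by a cube.

### 4.3 Proof of Theorem 3.1

*Proof.* For every $t>0$ and every fixed sample $(i_1,\ldots,i_k)$,

$$\sum_{\boldsymbol x\in\{-1,1\}^n}x_1\cdots x_n\; s(0,-tx_{i_1},\ldots,-tx_{i_k})=0. \tag{3}$$

Indeed, some index $j$ is unsampled because $k<n$, and flipping $x_j$ pairs each term with its negative. If $s$ were unbiased, taking the expectation of (3) over the sample would give

$$\sum_{\boldsymbol x\in\{-1,1\}^n}\frac{x_1\cdots x_n}{1+e^{-tx_1}+\cdots+e^{-tx_n}}=0\qquad\text{for all }t>0. \tag{4}$$

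As $t\to\infty$, the term with $\boldsymbol x=(1,\ldots,1)$ tends to $1$. Every other term has $e^t$ in its denominator and tends to $0$. Hence $1=0$, a contradiction. $\square$

## 5 Conclusions

The theorem of Lin, Liu, and Lin follows from one cancellation and one limit. The cancellation holds for each sample separately, so there is no need to count samples, to symmetrize, or to treat non-uniform distributions by a second argument. The only property of softmax used is that, for widely separated logits, it tends to the indicator that the target wins.

## A Proof of Corollary 3.3

*Proof.* The sampling distribution enters Section 4.3 only in the step from (3) to (4). That step multiplies (3) by the probability of the sample and sums over samples. Under Assumption 3.2, these probabilities are the same for every $\boldsymbol x$, so the step remains valid. $\square$

Identity (3) also holds if indices repeat, or if $s$ depends on the sampled indices as well as their logits. Estimators with class-specific importance weights are therefore covered.

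## B Log-Softmax Estimators Without Differentiability

Appendix F of [1] rules out differentiable unbiased estimators of log-softmax. Identity (3) gives a stronger conclusion with no regularity assumption.

**Proposition B.1.** *If $k<n$ and Assumption 3.2 holds, then every $s:\mathbb R^{k+1}\to\mathbb R$ has unbounded bias as an estimator of $\log\operatorname{Softmax}$.*

*Proof.* Let $L_t(\boldsymbol x)=-\log\left(1+\sum_i e^{-tx_i}\right)$. As $t\to\infty$, the ratio $L_t(\boldsymbol x)/t$ tends to $0$ for $\boldsymbol x=(1,\ldots,1)$. For every other $\boldsymbol x$ it tends to $-1$, because the argument of the logarithm lies between $e^t$ and $(n+1)e^t$. The products $x_1\cdots x_n$ sum to $-1$ over these other vectors. Together with (3), this gives

$$\frac1t\sum_{\boldsymbol x}x_1\cdots x_n\Big(L_t(\boldsymbol x)-\mathbb E\left[s(0,-tx_{i_1},\ldots,-tx_{i_k})\right]\Big)=\sum_{\boldsymbol x}x_1\cdots x_n\frac{L_t(\boldsymbol x)}{t}\longrightarrow 1.$$

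If the bias were bounded, the left side would tend to $0$. $\square$

## C The Size of the Bias

Let $B(s)$ be the supremum, over all real logits, of the absolute difference between the two sides of (2).

**Proposition C.1.** *If $k<n$ and Assumption 3.2 holds, then $B(s)\ge 2^{-n}$ for every $s$. For uniform sampling without replacement with $k=n-1$, some $s$ attains equality.*

The constant is the counterpart of the optimal contrast $2^{-(n-1)}$ in [8].

*Proof.* By (3), the sum in (4) is a signed sum of $2^n$ differences between the two sides of (2). It is therefore at most $2^nB(s)$. Since it tends to $1$, the lower bound follows.

For the second claim, put $a_i=e^{\hat y_i^--\hat y^+}$. For $A\subseteq[n]$, define

$$T_A=2^{|A|-n}\int_0^1\prod_{i\in A}\left(u^{a_i}-\tfrac12\right)du.$$

Writing each $u^{a_i}$ as $\tfrac12+(u^{a_i}-\tfrac12)$ and expanding the product gives

$$\operatorname{Softmax}(\hat y^+,\hat y_1^-,\ldots,\hat y_n^-)=\frac1{1+\sum_i a_i}=\int_0^1\prod_{i=1}^n u^{a_i}\,du=\sum_{A\subseteq[n]}T_A.$$

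A uniform sample of size $n-1$ contains $A$ with probability $(n-|A|)/n$. Using inverse probability weights as in [10], set

$$s=\sum_{A\subseteq\{i_1,\ldots,i_{n-1}\}}\frac{n}{n-|A|}\,T_A.$$

This is a function of $\hat y^+$ and the sampled logit values alone, and its expectation is $\sum_{A\ne[n]}T_A$. Its absolute bias is therefore $|T_{[n]}|$. This is at most $2^{-n}$, because $|u^{a_i}-\tfrac12|\le\tfrac12$ on $[0,1]$. $\square$
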